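\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\sign}{\mathrm{sign}}

\title{Robust Regression of Monotone Single-Index Models with Queries\\ under Every Log-Concave Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

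\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many label queries are needed to learn a neuron with an unknown monotone activation when the labels are adversarial. For every known log-concave marginal on $\R^d$, we give a proper polynomial-time learner for all bounded monotone single-index models that has squared error $O(\opt)+\eps$ and makes $\tilde O(d+1/\eps)$ queries. For ReLUs and halfspaces of bias at least $p$, the bound improves to $\tilde O(d)+O(\min\{1/p,1/\eps\})$. Diakonikolas, Kane and Ma obtained bounds of this additive form for these two activations under the Gaussian distribution. We also show that $\tilde\Omega(d+1/\eps)$ queries are necessary for each individual log-concave marginal with $d\ge\polylog(1/\eps)$. Our main tool is an algorithm that learns an arbitrarily rare halfspace from one positive example. It runs stochastic localization toward that example and then learns along the path in reverse.
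\end{abstract}

\section{Introduction}

A neuron computes a function $g(w\cdot x)$, where $w\in\R^d$ and the activation $g$ is nondecreasing. Halfspaces and ReLUs are the basic examples. When $g$ is unknown too, the neuron is called a monotone single-index model (SIM). In robust regression the labels are arbitrary, and we ask for error $O(\opt)+\eps$, where $\opt$ is the error of the best neuron. There is evidence that efficient proper learners cannot reach $\opt+\eps$, even with queries \cite{DKKTZ}. From $\poly(d/\eps)$ random examples, a constant factor can be achieved efficiently under the Gaussian distribution for general ReLUs and for broad families of monotone activations \cite{GV,ZWDD,WZDD}. Under log-concave marginals, general halfspaces were handled only recently \cite{DKM26b,Zheng}.

Random examples use labels wastefully. A neuron that fires on a $p$-fraction of inputs needs about $d$ firing examples to be identified, and these cost $d/p$ labels. Choosing which labels to request helps for homogeneous halfspaces under log-concave marginals \cite{BL,ABL}, but those halfspaces are never rare. Point location learns any halfspace from few queries \cite{HKLM} (see also \cite{Sharma}), but needs noiseless answers. Active regression of Lipschitz SIMs tolerates noise under any design \cite{GTX,LT,ILTW}, but its query bounds multiply $d$ by a power of $1/\eps$.

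Diakonikolas, Kane and Ma showed that under the Gaussian distribution the product $d/p$ can be replaced by the sum $\tilde O(d+1/p)$, first for halfspaces \cite{DKM24} and then for ReLUs \cite{DKM26}. They also showed that the learner has to synthesize its queries: with a pool of polynomial size, $\tilde\Omega(d/p)$ labels remain necessary. Their algorithms use rotation invariance and explicit Gaussian integrals for the activation at hand. This leaves the scope of the phenomenon open.
\begin{quote}
{\em Do queries make the costs of dimension and accuracy additive for every neuron and every log-concave marginal?}
\end{quote}

\paragraph{Our Results}
The answer is yes, and it is achieved in polynomial time (see Theorem~\ref{th:sim} for the formal statement).

\begin{theorem}[Main Algorithmic Result, Informal]
Under any known log-concave marginal, monotone SIMs with range $[0,1]$ can be properly learned to error $O(\opt)+\eps$ in time $\poly(d/\eps)$, using
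$d\,\polylog(d/\eps)+O(\eps^{-1}\log(1/\eps))$ queries.
\end{theorem}

The activation is unknown and need not be continuous. The constant in $O(\opt)$ is universal. The published bounds that we know for this class all multiply $d$ by a power of $1/\eps$, even for the Gaussian.

For the two activations of \cite{DKM24,DKM26} we obtain a bound that depends on the bias (Theorem~\ref{th:relu}).

\begin{theorem}[ReLUs and Halfspaces, Informal]
Under any known log-concave marginal, halfspaces and bounded-norm ReLUs of bias at least $p$ can be learned to error $O(\opt)+\eps$ in time $\poly(d/\eps)$, using $d\,\polylog(d/\eps)+O(\min\{1/p,1/\eps\})$ queries.
\end{theorem}

The second term has no logarithmic factor. It is the cost of waiting for one example on which the neuron fires. Our last result shows that no log-concave marginal is substantially easier than any other (Theorem~\ref{th:lb}).

\begin{theorem}[Query Lower Bound, Informal]
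For every log-concave marginal in dimension $d\ge C\log^8(1/\eps)$, learning halfspaces, and hence monotone SIMs, to error $O(\opt)+\eps$ takes $\Omega(1/\eps+d/\log(1/\eps))$ queries.
\end{theorem}

We do not treat unknown marginals or non-monotone activations, and we have not optimized constants or exponents.

\paragraph{Preliminaries and Notation}
Throughout, $d\ge2$ and $\mu$ is a log-concave probability density on $\R^d$. After an affine change of variables, $\mu$ is isotropic.

\begin{definition}[Agnostic Regression with Queries]
A query at $x\in\R^d$ returns a fresh draw of an arbitrary real random variable $y(x)$. The error of $h$ is $\err(h)=\E_{x\sim\mu}(h(x)-y(x))^2$, and $\opt$ is the infimum of the error over the class to be learned. Every label counts as a query. The marginal is \emph{known} in the following sense: the learner can draw unlabeled points from any density proportional to
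\[
\mu(x)\exp(\theta\cdot x-t|x|^2/2)\,\one\{a<v\cdot x\le b\},\qquad t\ge0,\quad -\infty\le a<b\le\infty .
\]
\end{definition}

We count one draw as one step. These densities are log-concave, so if $\mu$ can be evaluated, each draw can be simulated in polynomial time and to negligible total variation error \cite{LV}. (We need only $t,|\theta|\le\poly(d/\eps)$ and slabs of inverse polynomial mass, which can be handled by rejection.)

The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ is equality up to such constants. We assume $\eps$ is below a small constant. It suffices to prove error bounds of the form $C(\opt+\eps)$. A subroutine called outside its hypotheses is stopped at its stated budget and may return anything.

For a log-concave $\pi$, let $\pi|_A$ be $\pi$ conditioned on $A$, let $\Sigma_\pi$ be its covariance, and let $\|\cdot\|_\pi$ be the $L^2(\pi)$ norm. For nonzero vectors put
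\[
|v|_\pi=(v^\top\Sigma_\pi v)^{1/2},\qquad D_\pi(v,w)=\Big|\frac v{|v|_\pi}-\frac w{|w|_\pi}\Big|_\pi .
\]
In any norm, $\big|v/|v|-w/|w|\big|\le 2|v-w|/|w|$. Hence
\begin{equation}\label{eq:D}
K^{-1}\Sigma_\pi\preceq\Sigma_{\pi'}\preceq K\Sigma_\pi\quad\Longrightarrow\quad D_{\pi'}\le 2K D_\pi .
\end{equation}
The halfspace $\{v\cdot x>b\}$ has \emph{normal} $v$, and $z_+=\max\{z,0\}$.

\paragraph{Organization}
Section~\ref{sec:warm} treats balanced halfspaces and shows how to refine a warm start. Section~\ref{sec:rare} finds the warm start and derives the results for halfspaces and ReLUs. Section~\ref{sec:sim} handles unknown activations, and Section~\ref{sec:lb} gives the lower bound. All proofs are in the appendix.

\section{Warm-up: Robustly Learning Balanced Halfspaces}\label{sec:warm}

The easy case is a halfspace with constant mass on each side, to be learned to constant accuracy. Here it is enough to estimate the Chow parameters, an approach used for robust learning in \cite{DKS}.

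\begin{lemma}[Balanced Learner]\label{lm:base}
For all $\alpha,\gamma\in(0,1/2)$ there is $\eta>0$ with the following property. Let $\pi$ be log-concave, let $\ell$ be affine with $\pi(\ell>0)\in[\alpha,1-\alpha]$, and let the labels be in $\{0,1\}$ with $\Pr_\pi[y\ne\one\{\ell>0\}]\le\eta$. Given unlabeled samples from $\pi$, an algorithm makes $O_{\alpha,\gamma}(d\log(1/\beta))$ queries, runs in time $\poly(d/\beta)$, and with probability $1-\beta$ returns an affine $\hat\ell$ such that $\|a\hat\ell-\ell\|_\pi\le\gamma\|\ell\|_\pi$ for some $a>0$.
\end{lemma}

We will apply this lemma under many different distributions, so we need to transfer its guarantee between them. The \emph{overlap} of two densities is $\int\min\{\pi,\pi'\}$. For $\pi|_A$ and $\pi|_B$ it equals $\pi(A\cap B)/\max\{\pi(A),\pi(B)\}$.

\begin{lemma}[Overlap]\label{lm:overlap}
If log-concave $\pi,\pi'$ have overlap at least $\alpha$, then $\|u\|_{\pi'}\ge c\alpha^{3/2}\|u\|_\pi$ for every affine $u$. In particular, $\Sigma_{\pi'}\succeq c\alpha^3\Sigma_\pi$.
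\end{lemma}

\subsection{Application: Refining a Warm Start}

Under the Gaussian, a warm start for a halfspace of mass $p$ is a direction within angle about $1/\sqrt{\log(1/p)}$ of the normal. No such rule holds in general. For the uniform distribution on a cube, a cap parallel to a facet has width about $p$, and the angle must be comparably small. We therefore measure distance under the distribution conditioned on the target halfspace.

\begin{definition}
Let $A=\{\ell>0\}$ and $\nu=\pi|_A$. The affine function $\ell$ is \emph{normalized} if $\Var_\nu\ell=1$. A halfspace $A'$ is \emph{$\delta$-close} to $A$ under $\pi$ if $A'=\{\ell'>0\}$ for an affine $\ell'$ with $\|\ell'-\ell\|_\nu\le\delta$, where $\ell$ is normalized. By default, $\pi=\mu$.
\end{definition}

Let $w$ be the normal of $A$. The normal $v$ of a $\delta$-close halfspace satisfies $D_\nu(v,w)\le2\delta$. Conversely, if $D_\nu(v,w)\le\delta$, then some halfspace with normal $v$ is $\delta$-close. The definition looks only inside $A$, but log-concavity extends the control to the outside.

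\begin{lemma}[Geometry of a Cap]\label{lm:cap}
Let $\pi$ be log-concave, let $A=\{\ell>0\}$ have mass $p\in(0,3/4]$, let $\nu=\pi|_A$, and let $\ell$ be normalized.
\begin{enumerate}
\item[(i)] We have $1/2\le\E_\nu\ell\le C$, and the density of $\ell$ under $\pi$ is $\asymp p$ on $[-c,c]$.
\item[(ii)] Every affine $u$ can be written as $a_0+a_1\ell+a_2\zeta$ with $|a|\asymp\|u\|_\nu$. Here $\zeta$ is affine, $\|\zeta\|_\nu=1$, and the density of $(\ell,\zeta)$ under $\pi$ at $(z,s)$ is at most $Cp\exp(C|z|-c|s|)$.
\item[(iii)] If $\|\ell'-\ell\|_\nu\le\delta\le c$ and $A'=\{\ell'>0\}$, then for all $r\ge0$,
\[
\pi\big((A\triangle A')\cap\{|\ell|\ge r\}\big)\le Cp\delta\exp(-cr/\delta),\qquad \|\ell'_+-\ell_+\|_\pi^2\le Cp\delta^2 .
\]
\end{enumerate}
\end{lemma}

Within a narrow band around a close halfspace, the target is balanced. This is the localization idea of \cite{BL,ABL}, and it gives the following contraction.

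\begin{lemma}[Refinement]\label{lm:refine}
There are universal $\delta_0,c_1>0$ with the following property. Suppose $\mu(A)=p\le2/3$, $\delta\le\delta_0$, and binary labels satisfy $\Pr[y\ne\one_A]\le c_1\delta p$. Given $\delta$ and a $\delta$-close halfspace, an algorithm makes $O(d\log(1/\beta))$ queries, runs in time $\poly(d/\beta)$, and with probability $1-\beta$ returns a $\delta/2$-close halfspace.
\end{lemma}

\section{Agnostically Learning a Rare Halfspace from One Positive Example}\label{sec:rare}

All of our algorithms rest on the next theorem. Its cost is polylogarithmic in the mass of the target.

\begin{theorem}\label{th:one}
There is a universal $c_0>0$ with the following property. Let $A$ be a halfspace with $q\le\mu(A)\le2/3$, let $\delta\le\delta_0$, and let binary labels satisfy $\Pr[y\ne\one_A]\le c_0\delta\mu(A)$. Given $q$, $\delta$, and one point drawn from $\mu$ conditioned on $y=1$, an algorithm makes $d\,\polylog(d/(q\delta))$ queries, runs in time $\poly(d,\log(1/(q\delta)))$, and with probability at least $0.94$ returns a halfspace that is $\delta$-close to $A$.
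\end{theorem}

By Lemma~\ref{lm:refine}, it remains to find a warm start. Querying a Gaussian neighborhood of a positive example is an idea of \cite{DKM24}. Two things go wrong with it here. The neighborhood may lie almost entirely outside the support of $\mu$, where the adversary can change labels at no cost. Also, the scale at which $A$ looks balanced may be polynomially small in $\mu(A)$, and a rough answer at that scale is not a warm start for $\mu$.

We use a family of neighborhoods, one for each scale, built from $\mu$ itself. Let $X$ be the positive example, let $B_t$ be a standard Brownian motion, and put
\[
\theta_t=tX+B_t,\qquad \mu^{(t)}(x)\propto\mu(x)\exp(\theta_t\cdot x-t|x|^2/2).
\]
If $X$ were drawn from $\mu$, this would be Eldan's stochastic localization \cite{Eldan}. For large $t$, the measure $\mu^{(t)}$ is concentrated near $X$, so $A$ is not rare under it. At $t=0$ it equals $\mu$. We decrease $t$ slowly and use the direction learned at one scale to locate $A$ at the next. The schedule resembles Gaussian cooling for volume computation \cite{CV}.

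Let $L=\log(d/q)$ and $\tau=c/L^2$. Set $t_0=0$, $t_1=\tau q/d$ and $t_{k+1}=(1+\tau)t_k$ for $k\ge1$. Let $N=O(L^3)$ be the first index with $t_N\ge C/q^2$. Write
\[
\mu_k=\mu^{(t_k)},\qquad p_k=\mu_k(A),\qquad \nu_k=\mu_k|_A .
\]

\begin{algorithm}[h]
\caption{\textsc{ReverseLocalization} (find a warm start from one positive example $X$)}\label{alg:warm}
\begin{algorithmic}[1]
\State Generate $\theta_{t_1},\dots,\theta_{t_N}$, and let $v_{N+1}$ be any nonzero vector.
\For{$k=N,\dots,0$}
\State Put $S_0=\R^d$. Using empirical medians, build nested halfspaces $S_1\supset\dots\supset S_{CL}$ with normal $v_{k+1}$ and $\mu_k(S_{j+1})/\mu_k(S_j)\in[0.4,0.6]$.
\State For each $j$, estimate $\Pr[y=1]$ under $\mu_k|_{S_j}$ to within $0.01$.
\State Let $S$ be the first $S_j$ whose estimate is at least $0.1$ (or $S_0$ if there is none).
\State Run Lemma~\ref{lm:base} on $\mu_k|_S$ with $\alpha=0.05$ to get $\hat\ell_k$, and put $v_k=\nabla\hat\ell_k$.
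\EndFor
\State \Return $\{\hat\ell_0>0\}$.
\end{algorithmic}
\end{algorithm}

The analysis uses two observations. First, $X$ is essentially a sample from $\mu|_A$. So the learner, without knowing $A$, is running stochastic localization on the log-concave measure $\mu|_A$. The covariance of $\nu_k$ defines our notion of closeness, and it changes slowly by an estimate from work on the Kannan--Lov\'asz--Simonovits (KLS) conjecture \cite{Eldan,KL}.

Second, the ratio of the noise mass to $p_k$ is a nonnegative martingale. One maximal inequality therefore controls it at all scales together. A union bound over scales would have put a factor $N$ in front of $\opt$.

\begin{lemma}[Good Path]\label{lm:path}
Suppose $p=\mu(A)\ge q$ and $\Pr[y\ne\one_A]\le\eta_0p$. If $X\sim\mu|_A$, then with probability at least $0.97$ the following hold for all $k$.
\begin{enumerate}
\item[(P1)] $p_k\ge p/1000$ and $\Pr_{\mu_k}[y\ne\one_A]\le1000\,\eta_0\,p_k$.
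\item[(P2)] $\frac12\Sigma_{\nu_k}\preceq\Sigma_{\nu_{k+1}}\preceq2\Sigma_{\nu_k}$.
\item[(P3)] $|p_{k+1}-p_k|\le1/20$, and $p_N\ge1/2$.
\end{enumerate}
\end{lemma}

On a good path, each change of scale worsens the current direction by a constant factor, and one call to the balanced learner recovers the loss.

\begin{proposition}[Warm Start]\label{pr:warm}
For every $\gamma>0$ there is $\eta_0>0$ with the following property. Suppose $q\le\mu(A)\le2/3$, binary labels satisfy $\Pr[y\ne\one_A]\le\eta_0\mu(A)$, and $X$ is drawn from $\mu$ conditioned on $y=1$. Then Algorithm~\ref{alg:warm} makes $O_\gamma(dL^5)$ queries, runs in time $\poly(d,L)$, and with probability at least $0.95$ returns a halfspace that is $\gamma$-close to $A$.
\end{proposition}

\subsection{Application: General Halfspaces and General ReLUs}

In the next theorem, $p\in[0,1/2]$ is given to the learner. Taking $p=0$ places no restriction on the bias.

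\begin{theorem}\label{th:relu}
Let $\mu$ be any known isotropic log-concave distribution.
\begin{enumerate}
\item[(a)] Let the labels be binary, and define $\opt$ over halfspaces with mass at least $p$ on both sides. An algorithm makes $d\,\polylog(d/\eps)+O(\min\{1/p,1/\eps\})$ queries, runs in time $\poly(d/\eps)$, and returns a halfspace (possibly constant).
\item[(b)] Define $\opt$ over ReLUs $(W\cdot x-b)_+$ with $|W|\le R$, $b\ge0$ and $\mu(W\cdot x>b)\ge p$. An algorithm makes $d\,\polylog(dR^2/\eps)+O(\min\{1/p,R^2/\eps\})$ queries, runs in time $\poly(d,R^2/\eps)$, and returns a ReLU.
\end{enumerate}
In both cases the output has error at most $C\,\opt+\eps$ with probability at least $0.9$.
\end{theorem}

For (b) we threshold the labels to get a warm start, as in \cite{DKM26}. Conditioned on the resulting halfspace, the ReLU is linear on all but a small fraction of the mass. Gradient descent in whitened coordinates then converges in the direction, the norm and the threshold at once.

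Both algorithms produce a short list of candidates. We choose among them with a version of the selection lemma of \cite{DKM26}, which combines their reweighting with Birg\'e's tournament rule \cite{Birge}.

\begin{lemma}[Hypothesis Selection]\label{lm:select}
Given $h_1,\dots,h_m$ with $L^4(\mu)$ norms $O(1)$, an algorithm makes $O(m^2\log m)$ queries, runs in time $\poly(d,m,1/\eps)$, and with probability $0.98$ returns one of them with error at most $C(\min_i\err(h_i)+\eps)$.
\end{lemma}

\section{Agnostically Learning an Arbitrary Monotone Activation}\label{sec:sim}

\begin{theorem}\label{th:sim}
Let $\mu$ be any known log-concave distribution, and let $\mathcal M$ be the class of functions $g(w\cdot x)$ with $g:\R\to[0,1]$ nondecreasing. An algorithm makes $d\,\polylog(d/\eps)+O(\eps^{-1}\log(1/\eps))$ queries, runs in time $\poly(d/\eps)$, and with probability at least $0.9$ returns $h\in\mathcal M$ with $\err(h)\le C\,\opt+\eps$.
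\end{theorem}

Clipping the labels to $[0,1]$ moves them by at most $\sqrt{\opt}$ in $L^2$ and does not increase $\opt$. So we assume $y\in[0,1]$. Fix the direction $w\neq0$ of a member of $\mathcal M$ with error at most $\opt+\eps$.

Every superlevel set of a monotone SIM is a halfspace with the same normal. Estimating the direction from level sets of the label goes back to sliced inverse regression \cite{Li}. Our difficulty is that each level costs $\tilde O(d)$ queries, so we can afford only $\polylog(1/\eps)$ levels, and the adversary can corrupt any level that we fix in advance. We choose the levels at random, from a distribution adapted to the activation. This is possible because the activation, viewed as a function of the rank of $w\cdot x$, can be read from the distribution of the labels.

Choose $n=2^{J+1}-1$ with $1/\eps\le n\le3/\eps$.

\begin{lemma}[Step Model]\label{lm:step}
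From $O(n\log n)$ random labels we can compute values $f_1\le\dots\le f_n$ in $[0,1]$ for which the following holds with probability $0.99$. There is a partition of $\R^d$ into $n$ slabs, ordered by $w\cdot x$ and each of mass in $[0.9/n,1.1/n]$, such that the function $f$ equal to $f_i$ on the $i$th slab has $\err(f)\le C(\opt+\eps)$.
\end{lemma}

\paragraph{Groups and Blocks}
For $1\le i<2^J$, let $A_i$ be the union of the top $i$ slabs. Let $Y_i=[f_{n-i},f_{n-i+1}]$, and let $h_i$ be the length of $Y_i$. Then
\[
f=f_{2^J}+f^+-f^-,\qquad f^+=\sum_{i<2^J}h_i\one_{A_i},
\]
where $f^-$ is the analogous sum for $(-w,1-y,1-f)$. We describe everything for $f^+$ and treat $f^-$ in the same way, negating the directions found.

For $0\le j<J$, \emph{group} $j$ consists of the indices $2^j\le i<2^{j+1}$. Its halfspaces have mass $\asymp m_j:=2^j/n$, and all of them have mass at most $0.55$. Counting $f^-$, there are $2J$ groups, and $\sum_j$ runs over all of them.

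At \emph{resolution} $r\in\{0,\dots,j\}$, split group $j$ into $2^r$ consecutive \emph{blocks} of equal size. For a block $B$ put $Y_B=\bigcup_{i\in B}Y_i$ and $H_B=\sum_{i\in B}h_i$. The learner can compute
\[
V_j(r)=m_j2^{-r}\sum_BH_B^2 .
\]
Since $(a+b)^2/2\le a^2+b^2\le(a+b)^2$ for $a,b\ge0$, and the jumps of $f$ sum to at most one,
\begin{equation}\label{eq:V}
V_j(r)/4\le V_j(r+1)\le V_j(r)/2,\qquad \sum_jV_j(j)\le\eps .
\end{equation}
Let $\Lambda_j$ be the length of the part of $\bigcup_{i\in\text{group }j}Y_i$ that lies between $f(x)$ and $y(x)$. Put $E_j=\E\Lambda_j^2$. This is group $j$'s share of the noise, and $\sum_jE_j\le\err(f)$.

The next two lemmas explain the choice of $V_j(r)$. It bounds the loss from knowing the direction only to accuracy $2^{-r}$. As long as it exceeds the noise share, a random level is clean enough to provide that accuracy.

\begin{lemma}[Cost of an Inaccurate Direction]\label{lm:cost}
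Fix a constant $K$ and a sufficiently large constant $r_0$. Let $0\le r_j\le j$ for each group. Suppose that $D_{\mu|_{A_i}}(v,w)\le K2^{-r_j}$ whenever $i$ is in group $j$ and $r_j\ge r_0$. Then some nondecreasing $g:\R\to[0,1]$ has $\|g(v\cdot x)-f\|_\mu^2\le C_{K,r_0}\sum_jV_j(r_j)$.
\end{lemma}

\begin{lemma}[A Random Level Is Clean]\label{lm:level}
Suppose $V_j(r)>E_j$. Choose a block $B$ with probability proportional to $H_B^2$. Let $\lambda$ be the midpoint of $Y_B$, and let $i$ be the first index of $B$. Then $\E_B\Pr[\one\{y>\lambda\}\ne\one_{A_i}]\le6m_j2^{-r}$.
\end{lemma}

\paragraph{Combining the Directions}
Each level that we learn confines $w$ to a convex cone. The shares $E_j$ are unknown, so we do not know which resolution to trust in each group. We search over the possibilities, which costs time but no queries. Call a profile $(r_j)$ \emph{admissible} if, for some power of two $E\in[\eps,4]$,
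\begin{equation}\label{eq:adm}
\sum_jV_j(r_j)\le2600E,\qquad\text{and for each $j$, either $r_j=0$ or $V_j(r_j)\ge E/J$.}
\end{equation}
There are only $\poly(1/\eps)$ admissible profiles. It remains to fit an activation to each resulting direction.

\begin{lemma}[Fitting the Activation]\label{lm:fit}
Given $m$ directions and $O(n\log(nm))$ random labeled examples, a polynomial-time algorithm returns, with probability $0.97$, a member of $\mathcal M$ with error at most $C(E+\eps)$. Here $E$ is the error of any fixed member of $\mathcal M$ that uses one of the $m$ directions.
\end{lemma}

\begin{algorithm}[h]
\caption{\textsc{LearnMonotone} (learn a neuron with unknown activation)}\label{alg:sim}
\begin{algorithmic}[1]
\State Compute $f_1,\dots,f_n$ by Lemma~\ref{lm:step}. Put $\mathcal K_{j,r}=\R^d$ for $r<r_0$.
\For{each group $j$ and each $r_0\le r\le j$, independently}
\State Draw $\lambda$ as in Lemma~\ref{lm:level}. Look for a label above $\lambda$ among $C/m_j$ random examples.
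\State Run Theorem~\ref{th:one} on the labels $\one\{y>\lambda\}$, with $q=0.9m_j$ and $\delta=700\cdot2^{-r}/c_0$, to get a halfspace $\hat A$ with normal $\hat v$.
\State Estimate the covariance of $\mu|_{\hat A}$ within a factor of two, and define $\hat D$ from the estimate.
\State Put $\mathcal K_{j,r}=\{v:\hat D(v,\hat v)\le C_12^{-r}\}$.
\EndFor
\State For each admissible profile, try to find a nonzero $v\in\bigcap_j\mathcal K_{j,r_j}$ by convex programming.
\State \Return the output of Lemma~\ref{lm:fit} on the directions found.
\end{algorithmic}
\end{algorithm}

\section{A Query Lower Bound for Every Log-Concave Marginal}\label{sec:lb}

\begin{theorem}[Query Complexity Lower Bound]\label{th:lb}
Let $\mu$ be any isotropic log-concave distribution, let $p\le c$, and let $d\ge C\log^8(1/p)$. Consider binary labelings that differ from some halfspace of mass $p$ on mass at most $p^2$. Any learner that, for every such labeling, returns a hypothesis of error at most $p/20$ with probability $2/3$ makes $\Omega(1/p+d/\log(1/p))$ queries.
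\end{theorem}

Taking $p=40\eps$ shows that Theorem~\ref{th:sim} is tight up to logarithmic factors for each such marginal. For $40\eps\le p\le c$, the term $1/p$ in Theorem~\ref{th:relu}(a) is tight up to a constant.

As in the Gaussian lower bounds of \cite{DKM24,DKM26}, the adversary erases the labels outside a thin shell. Without rotation invariance, the threshold that cuts off mass $p$ varies with the direction. A second moment calculation shows that for most directions it is large enough that any given query is positive with probability $O(p)$.

\appendix
\section*{Appendix}

\paragraph{Structure of Appendix}
Appendix~\ref{app:back} states the known results that we use. Appendices~\ref{app:warm}--\ref{app:lb} prove the statements of Sections~\ref{sec:warm}--\ref{sec:lb}, in that order.

\section{Preliminaries and Related Background}\label{app:back}

Marginals of log-concave distributions are log-concave, and so are their restrictions to convex sets.

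\begin{fact}[\cite{LV,Bobkov,CW,KLT}]\label{f:lc}\
\begin{enumerate}
\item[(a)] A log-concave real variable $Z$ of variance one has a density $\phi$ with $c\min\{\Pr[Z\le z],\Pr[Z\ge z]\}\le\phi(z)\le1$. Also, $\Pr[Z>\E Z]\le1-1/e$.
\item[(b)] If $\pi$ is log-concave and $u\ne0$ is affine, then $\pi(|u|\le r\|u\|_\pi)\le Cr$ and $\pi(|u|>r\|u\|_\pi)\le\exp(1-r)$. In particular, the $L^1$, $L^2$ and $L^4$ norms of $u$ agree up to universal constants.
\item[(c)] An isotropic log-concave density on $\R^2$ is at most $C\exp(-c|x|)$ everywhere, and at least $c$ for $|x|\le1/9$.
\end{enumerate}
\end{fact}

By (b) and Chebyshev's inequality, $\poly(d/\beta)$ unlabeled samples determine $\|u\|_\pi$ for all affine $u$ to any fixed relative accuracy, with probability $1-\beta$.

\begin{fact}[Median of Means \cite{Minsker}]\label{f:mom}
If a random vector $G$ has $\E|G|^2\le s^2$, then $O(m\log(1/\beta))$ samples give an efficiently computable estimate within $s/\sqrt m$ of $\E G$, with probability $1-\beta$.
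\end{fact}

\begin{fact}[\cite{Klartag}]\label{f:kls}
Every isotropic log-concave $\pi$ on $\R^d$ satisfies $\Var_\pi\varphi\le\kappa\,\E_\pi|\nabla\varphi|^2$ for smooth $\varphi$, with $\kappa=C\log d$.
\end{fact}

Recent proofs of the KLS conjecture give $\kappa=O(1)$; see \cite{BKL}. We do not need this, because $\kappa$ enters only the number of scales and not the approximation factor.

\begin{fact}[Stochastic Localization \cite{Eldan,KL}]\label{f:sl}
Let $\pi$ be log-concave, $X\sim\pi$ and $\theta_t=tX+B_t$. Then $\pi^{(t)}\propto\pi(x)\exp(\theta_t\cdot x-t|x|^2/2)$ is the law of $X$ given the path up to time $t$. Given that path, $(\pi^{(t+s)})_{s\ge0}$ is the same process started from $\pi^{(t)}$. Let $a_t$ and $\Sigma_t$ be the mean and covariance of $\pi^{(t)}$. Then $\Sigma_t\preceq I/t$, and there is a Brownian motion $W$ such that, for bounded $\varphi$,
\[
d\,\E_{\pi^{(t)}}\varphi=\Cov_{\pi^{(t)}}(\varphi,x)\cdot dW_t,\qquad
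d\Sigma_t=\sum_i\E_{\pi^{(t)}}\big[(x-a_t)_i(x-a_t)(x-a_t)^\top\big]dW_{i,t}-\Sigma_t^2\,dt .
\]
\end{fact}

\begin{fact}[\cite{GM,OD}]\label{f:shell}
For isotropic log-concave $x$ and $s\in(0,1)$, we have $\Pr\big[\big||x|/\sqrt d-1\big|>s\big]\le C\exp(-cs^3\sqrt d)$. If $Z,Z'$ are jointly Gaussian with correlation at most $s$ in absolute value, then $\Pr[Z\in U,Z'\in U']\le(\Pr[Z\in U]\Pr[Z'\in U'])^{1/(1+s)}$.
\end{fact}

\section{Omitted Proofs from Section~\ref{sec:warm}}\label{app:warm}

\subsection{Proof of Lemma~\ref{lm:base}}
In this proof constants may depend on $\alpha$. Let $\rho>0$ be a small constant depending on $\alpha,\gamma$.

Using unlabeled samples, choose coordinates in which $\tilde x=(1,x)$ has second moment matrix between $I/2$ and $2I$. Take a further unlabeled sample of size $m$, with empirical mean $\hat\E$. By symmetrization and contraction, the expected supremum of $\big|\hat\E|a\cdot\tilde x|-\E|a\cdot\tilde x|\big|$ over unit vectors $a$ is $O(\sqrt{d/m})$. So for $m=\poly(d/\beta)$, we have $\hat\E|u|=(1\pm\rho)\E|u|$ for all affine $u$.

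Estimate $\E[(2y-1)\tilde x]$ to within $c\rho$ by Fact~\ref{f:mom}, and regard the estimate as a linear functional $\chi$ on affine functions. Label noise changes $\E[(2y-1)u]$ by at most $2\sqrt\eta\|u\|_\pi$. For small $\eta$ it follows that
\[
|\chi(u)-\E[\sign(\ell)u]|\le\rho\,\E|u|\qquad\text{for all affine }u.
\]
Return a minimizer $\hat\ell$ of $\hat\E|u|$ subject to $\chi(u)=1$. This is a linear program. Comparison with a multiple of $\ell$ gives $\chi(\hat\ell)/\hat\E|\hat\ell|\ge(1-\rho)/(1+\rho)$, so $\E[\sign(\ell)\hat\ell]\ge(1-4\rho)\E|\hat\ell|$. After scaling to $\|\hat\ell\|_\pi=1$, we obtain
\begin{equation}\label{eq:wrong}
\E\big[|\hat\ell|\,\one\{\ell\hat\ell<0\}\big]\le2\rho .
\end{equation}

Pass to an isotropic two-dimensional marginal that determines $\ell$ and $\hat\ell$, and scale $\ell$ to have variance one. Negating both functions if necessary, assume $\ell(0)\le0$. By Fact~\ref{f:lc}(a), $\pi(\ell>\alpha/2)\ge\alpha/2$. So there is a point $x_1$ with $\ell(x_1)>\alpha/2$, $|x_1|\le C$, and density at least $c$. By Fact~\ref{f:lc}(c) and log-concavity, the density is at least $c$ on the convex hull of $x_1$ and the disc of radius $1/9$ about the origin. This hull contains a disc of some radius $r\in[c,1]$, centered at the point where the segment $[0,x_1]$ meets $\{\ell=0\}$.

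Use orthonormal coordinates $(z,s)$ centered at that point, with $z=\ell$. Write $\hat\ell=a_0+a_1z+a_2s$, so that $|a|\le C$, and put $b=|a_0|+|a_2|$. On one of the two intervals $s\in\pm[r/4,r/2]$, the function $a_0+a_2s$ has constant sign and absolute value at least $br/4$. For these $s$ and $|z|\le cb$, the function $\hat\ell$ has that sign and $|\hat\ell|\ge br/8$. On half of this rectangle $\ell$ has the opposite sign. Hence \eqref{eq:wrong} gives $cb^2\le2\rho$.

Therefore $\|\hat\ell-a_1\ell\|_\pi\le C\sqrt\rho$. Since $\E[\sign(\ell)\hat\ell]\ge c$, we have $a_1>0$ for small $\rho$, and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lm:overlap}}
By Fact~\ref{f:lc}(b), the set $\{|u|\le c\alpha\|u\|_\pi\}$ has $\pi$-mass at most $\alpha/2$. Its complement therefore has $\pi'$-mass at least $\alpha/2$, which gives the first claim. For the second, take $u=v\cdot(x-\E_{\pi'}x)$. \qed

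\subsection{Proof of Lemma~\ref{lm:cap}}
(i) Choose $b\in[-\infty,0)$ with $\pi(\ell>b)=4p/3$, and let $\pi'=\pi|_{\{\ell>b\}}$. By Lemma~\ref{lm:overlap}, $\Var_{\pi'}\ell\asymp1$. Since $\pi'(\ell\le0)=1/4$ and the density of $\ell$ is bounded, both $\{\ell\le-c\}$ and $\{\ell\ge c\}$ have $\pi'$-mass at least $1/8$. By Fact~\ref{f:lc}(a), the density under $\pi'$ is $\asymp1$ on $[-c,c]$. Chebyshev's inequality gives $|\E_{\pi'}\ell|\le C$, so $\|\ell\|_\nu\le C$. Under $\nu$, the variable $\ell$ is positive with density at most one, so its mean is at least $1/2$.

(ii) By Gram--Schmidt, choose $\zeta$ with $u\in\mathrm{span}(1,\ell,\zeta)$ such that, under $\nu$, it has mean zero and variance one and is uncorrelated with $\ell$. The Gram matrix of $1,\ell,\zeta$ has determinant one and bounded entries, so $|a|\asymp\|u\|_\nu$.

Let $p\psi$ be the density of $(\ell,\zeta)$ under $\pi$, and let $m=\E_\nu\ell$. On $\{z>0\}$, the function $\psi$ is a probability density with mean $(m,0)$ and identity covariance. By Fact~\ref{f:lc}(c), $\psi(m,0)\asymp1$, and $\psi(z,s)\le C\exp(-c|s|)$ for $z>0$. For $z\le0$, put $\lambda=m/(2(m-z))$, so that $(m/2,\lambda s)=(1-\lambda)(m,0)+\lambda(z,s)$. Log-concavity gives
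\[
\psi(z,s)\le\psi(m,0)\Big(\frac{\psi(m/2,\lambda s)}{\psi(m,0)}\Big)^{1/\lambda}\le C^{1+1/\lambda}\exp(-c|s|).
\]
Finally, $1/\lambda\le2+4|z|$.

(iii) Apply (ii) to $u=\ell'-\ell$. On $A\triangle A'$ we have $|\ell|\le|u|\le C\delta(1+|\zeta|)$. For small $\delta$, the density of $(\ell,\zeta)$ on this region is at most $Cp\exp(-c|s|)$. Integrating over $z$ first, the mass in question is at most
\[
Cp\delta\int_{1+|s|\ge r/(C\delta)}(1+|s|)\exp(-c|s|)\,ds\le Cp\delta\exp(-cr/\delta).
\]
The same integration gives $\E_\pi[u^2\one_{A\triangle A'}]\le Cp\delta^3$. Since $|\ell'_+-\ell_+|\le|u|\one_{A\cup A'}$ and $\E_\pi[u^2\one_A]\le p\delta^2$, the last claim follows. \qed

\subsection{Proof of Lemma~\ref{lm:refine}}
Let $A=\{\ell>0\}$ with $\ell$ normalized, and let $\nu=\mu|_A$. Let $A'=\{\ell'>0\}$ be the given halfspace, with $\|\ell'-\ell\|_\nu\le\delta$. By Lemma~\ref{lm:cap}(iii), $\mu(A\triangle A')\le Cp\delta$. So $\mu(A')\le3/4$, and by Lemma~\ref{lm:overlap} the variance of $\ell'$ under $\mu|_{A'}$ is $\asymp1$. Normalizing with an estimate of this variance, the learner obtains a multiple $\tilde\ell$ of $\ell'$ with $\tilde\ell/\ell'\asymp1$.

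Let $S=\{|\tilde\ell|\le K\delta\}$ and $\pi=\mu|_S$, where $K$ is a large constant and $\delta_0$ is small in terms of $K$. By Lemma~\ref{lm:cap}(i) applied to $A'$, both $S\cap A'$ and $S\setminus A'$ have mass $\asymp K\delta p$. Choose $K$ so that each is at least $2\mu(A\triangle A')$, and absorb $K$ into the constants. Then $\pi(A)\in[c,1-c]$, and the noise rate under $\pi$ is at most $Cc_1$.

On $S$ we have $|\ell|\le C\delta+|\ell'-\ell|$. The integration in the proof of Lemma~\ref{lm:cap}(iii) thus gives $\E_\mu[\ell^2\one_S]\le Cp\delta^3$, that is, $\|\ell\|_\pi\le C\delta$.

Run Lemma~\ref{lm:base} on $\pi$ with a small constant $\gamma$, and choose $c_1$ accordingly. A positive multiple $\ell''$ of its output has $\|\ell''-\ell\|_\pi\le C\gamma\delta$. Write $\ell''-\ell=a_0+a_1\ell+a_2\zeta$ as in Lemma~\ref{lm:cap}(ii). Under $\pi$, the pair $(\ell/\delta,\zeta)$ has density at most $C\exp(C\delta|z|-c|s|)$, and its first coordinate has bounded second moment. So with probability at least $1/2$ it lies in a box $[-C,C]^2$, on which its density is bounded.

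An affine function with a unit coefficient vector is smaller than $r$ in absolute value on only $O(r)$ of the area of this box. Hence $\|\ell''-\ell\|_\pi\ge c\,|(a_0,\delta a_1,a_2)|$. It follows that $|a_0|,|a_2|\le C\gamma\delta$ and $|a_1|\le C\gamma$. For small $\gamma$,
\[
\Big\|\frac{\ell''}{1+a_1}-\ell\Big\|_\nu=\frac{\|a_0+a_2\zeta\|_\nu}{1+a_1}\le\frac\delta2 .
\]
So $\{\ell''>0\}$ is $\delta/2$-close to $A$. \qed

\section{Omitted Proofs from Section~\ref{sec:rare}}

\subsection{Stability of the Covariance}
The following estimate uses a standard argument \cite{Eldan,KL}. We give the proof because we need a two-sided bound for a measure that is not isotropic.

\begin{lemma}\label{lm:cov}
In the setting of Fact~\ref{f:sl}, suppose $s\|\Sigma_0\|\le\tau\le1/16$. Then $\frac12\Sigma_0\preceq\Sigma_s\preceq2\Sigma_0$, except with probability $2d\exp(-c/(\kappa\tau))$.
\end{lemma}
\begin{proof}
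Let $\sigma=\|\Sigma_0\|$ and $M_t=\Sigma_0^{-1/2}\Sigma_t\Sigma_0^{-1/2}$. Stop the process when $\|M_t-I\|$ reaches $1/2$. Until then $\|\Sigma_t\|\le2\sigma$, so the drift of $M_t$ has norm at most $4\sigma$. It contributes at most $1/4$ by time $s$.

Write the martingale part as $dY_t=\sum_iG_i\,dW_{i,t}$. Put $P=\Sigma_0^{-1/2}\Sigma_t^{1/2}$, so $\|P\|^2\le2$, and let $\xi=\Sigma_t^{-1/2}(x-a_t)$ with $x\sim\pi^{(t)}$. For a unit vector $v$, the vector $G_iv$ is the $i$th column of $PT\Sigma_t^{1/2}$, where $T=\E[(P^\top v\cdot\xi)\,\xi\xi^\top]$. By Cauchy--Schwarz and Fact~\ref{f:kls},
\[
\|T\|_F^2=\E[(P^\top v\cdot\xi)\,\xi^\top T\xi]\le\sqrt{2\Var(\xi^\top T\xi)}\le\sqrt{8\kappa}\,\|T\|_F .
\]
Thus $\sum_iG_i^2\preceq32\kappa\sigma I$.

The second derivative of $\Tr\exp$ at $Y$ in direction $G$ is at most $\Tr(\exp(Y)G^2)$. By It\^o's formula, $\exp(-16\lambda^2\kappa\sigma t)\,\Tr\exp(\lambda Y_t)$ is therefore a supermartingale for every real $\lambda$. The maximal inequality with $\lambda=\pm1/(128\kappa\tau)$ shows that $\sup_{t\le s}\|Y_t\|<1/4$, except with the stated probability. In that case the process has not stopped by time $s$.
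\end{proof}

\subsection{Proof of Lemma~\ref{lm:path}}
Let $\nu=\mu|_A$. Let $\mathbb P_\mu$ and $\mathbb P_\nu$ be the laws of the path when $X\sim\mu$ and when $X\sim\nu$. By Bayes' rule, on events determined by time $t_k$,
\begin{equation}\label{eq:rn}
d\mathbb P_\nu/d\mathbb P_\mu=p_k/p\in(0,1/q].
\end{equation}

(P1) For bounded $\varphi\ge0$, the sequence $\E_{\mu_k}\varphi$ is a martingale under $\mathbb P_\mu$. By \eqref{eq:rn}, $\E_{\mu_k}\varphi/p_k$ is a nonnegative martingale under $\mathbb P_\nu$. The probability that it ever exceeds $1000$ times its initial value is at most $0.001$. Apply this to $\varphi=1$ and to $\varphi(x)=\Pr[y(x)\ne\one_A(x)]$.

(P2) Tilting commutes with restriction to $A$. So under $\mathbb P_\nu$, the measures $\nu_k$ follow the localization process of $\nu$. We have $(t_{k+1}-t_k)\|\Sigma_{\nu_k}\|\le\tau$. For $k\ge1$ this follows from $\Sigma_{\nu_k}\preceq I/t_k$, and for $k=0$ from $\Sigma_\nu\preceq I/p$. By Lemma~\ref{lm:cov}, (P2) fails with probability at most $2dN\exp(-c/(\kappa\tau))$. Since $\kappa\le CL$, this is below $0.005$ when the constant in $\tau$ is small.

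(P3) Under $\mathbb P_\mu$, the martingale $\mu^{(t)}(A)$ accumulates quadratic variation at rate $|\Cov_{\mu^{(t)}}(\one_A,x)|^2\le\|\Sigma_t\|$. For $k\ge1$, the total over $[t_k,t_{k+1}]$ is at most $\tau$. A change larger than $1/20$ thus has probability at most $2\exp(-1/(800\tau))$. For $k=0$, we use $\E\|\Sigma_t\|\le\E\,\Tr\,\Sigma_t\le d$ to get $\E(p_1-p_0)^2\le\tau q$. By \eqref{eq:rn}, the total failure probability under $\mathbb P_\nu$ is at most
\[
(2N/q)\exp(-1/(800\tau))+400\tau\le0.005 .
\]

Under $\mathbb P_\mu$, the mean of $p_N(1-p_N)$ is the least mean squared error in predicting $\one_A(X)$ from the path. The predictor $\one_A(\theta_{t_N}/t_N)$ errs with probability at most $t_N^{-1/2}$, since one-dimensional marginals of $\mu$ have density at most one. By \eqref{eq:rn}, the mean of $1-p_N$ under $\mathbb P_\nu$ is at most $t_N^{-1/2}/p\le0.001$. Markov's inequality completes the proof. \qed

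\subsection{Proof of Proposition~\ref{pr:warm} and Theorem~\ref{th:one}}
We may assume that $\gamma$ is small. Call Lemma~\ref{lm:base} with accuracy $\gamma'=c\gamma$, and let $\eta$ be its noise tolerance. Choose $\eta_0$ with $2000\eta_0\le\min\{\eta,0.01\}$.

The law of $X$ is within total variation distance $2\eta_0$ of $\mu|_A$. So the path is good with probability at least $0.96$. Fix a good path. Give each subsequent estimate and each call to Lemma~\ref{lm:base} failure probability $c/(NL)$, for a total of at most $0.01$, and assume that none fails. The number of queries is $O(N(d+L)\log(NL))=O(dL^5)$.

Let $w$ be the normal of $A$. We prove the following by downward induction on $k$.
\begin{quote}
If $p_k\le2/3$, then $\{\hat\ell_k>0\}$ is $\gamma$-close to $A$ under $\mu_k$.
\end{quote}
The case $k=0$ is the proposition. Fix $k$ with $p_k\le2/3$. We first show that the selected set $S$ satisfies
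\begin{equation}\label{eq:S}
\mu_k(S\cap A)\ge0.99p_k,\qquad 0.08\le\mu_k(A\mid S)\le2/3 .
\end{equation}
Put $\alpha_j=\mu_k(A\mid S_j)$. If $\mu_k(S_j\cap A)\ge0.99p_k$, then by (P1) the noise rate under $\mu_k|_{S_j}$ is at most $2000\eta_0$. The estimate for such an $S_j$ is therefore within $0.02$ of $\alpha_j$.

If $p_k\ge1/5$, the algorithm selects $S_0=\R^d$, and \eqref{eq:S} holds.

Suppose $p_k<1/5$. By (P3), $k<N$ and $p_{k+1}\le1/4$. The induction hypothesis gives $D_{\nu_{k+1}}(v_{k+1},w)\le2\gamma$. By (P2) and \eqref{eq:D}, $D_{\nu_k}(v_{k+1},w)\le8\gamma$. By Lemma~\ref{lm:cap}(iii), some halfspace $A'$ with normal $v_{k+1}$ has $\mu_k(A\triangle A')\le p_k/100$.

Let $j^*$ be the last index with $S_{j^*}\supseteq A'$. By (P1), $j^*<CL$. Every $j\le j^*$ has $\mu_k(S_j\cap A)\ge0.99p_k$. Since $S_{j^*+1}\subseteq A'$, we have $\mu_k(S_{j^*})\le2.5\cdot1.01p_k$, so $\alpha_{j^*}\ge0.39$. The algorithm thus selects some $j\le j^*$, and $\alpha_j\ge0.08$. If $j=0$, then $\alpha_j<1/5$. Otherwise $\alpha_{j-1}\le0.12$, and so $\alpha_j\le0.3$. This proves \eqref{eq:S}.

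By \eqref{eq:S}, Lemma~\ref{lm:base} applies to $\mu_k|_S$, and $\mu_k|_S$ has overlap at least $0.08$ with $\nu_k$. Let $\ell$ be the normalized function defining $A$ under $\mu_k$. Lemmas~\ref{lm:overlap} and~\ref{lm:cap}(i) give
\[
\|a\hat\ell_k-\ell\|_{\nu_k}\le C\gamma'\|\ell\|_{\nu_k}\le\gamma
\]
for some $a>0$. This completes the induction.

For Theorem~\ref{th:one}, apply the proposition with $\gamma=\delta_0$, and put $c_0=\min\{\eta_0,c_1\}$. Then apply Lemma~\ref{lm:refine} with parameters $\delta_0,\delta_0/2,\dots$ for as long as the parameter exceeds $\delta$. Its noise condition holds in each of these $O(\log(1/\delta))$ rounds, and we allow them total failure probability $0.01$. \qed

\subsection{Proof of Lemma~\ref{lm:select}}
Let $h_*$ be the best candidate. Draw a pool of $\poly(m/\eps)$ unlabeled points. By Chebyshev's and Markov's inequalities, with probability $0.99$ the pool preserves all squared distances between candidates to within $\eps$, and $h_*$ has error $E\le200\,\err(h_*)$ on the pool. From now on, norms refer to the pool.

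For each pair at positive distance, query $O(\log m)$ pool points drawn with probability proportional to $(h_i-h_j)^2$. The candidate that is closer to more of the labels wins, with ties broken arbitrarily. If $\|h_i-h_*\|^2>16E$, one such draw satisfies
\[
\Pr\big[|y-h_*|\ge|h_i-h_*|/2\big]\le4E/\|h_i-h_*\|^2\le1/4 .
\]
So with probability $0.99$, $h_*$ beats every such $h_i$.

Let $\rho_i$ be the largest distance from $h_i$ to a candidate that beat it, or zero if none did. Return the $h_i$ with the smallest $\rho_i$. Unless $h_i$ and $h_*$ are at distance zero, one of them beat the other. Hence $\|h_i-h_*\|\le\max\{\rho_i,\rho_*\}\le4\sqrt E$, and the triangle inequality finishes the proof. \qed

\subsection{Proof of Theorem~\ref{th:relu}}
In (b), rescale so that $R=1$. Put $E=\opt+\eps$ and $q=\max\{p,\eps\}$. Draw a single batch of $C/q$ random labeled examples. Each run below takes as $X$ the first example in the batch that is positive for its binary labels. Only one run matters, and for that run such an example exists with probability $0.99$. We select among the candidates by Lemma~\ref{lm:select}.

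\paragraph{Halfspaces}
Run Theorem~\ref{th:one} on both $y$ and $1-y$, for each power of two $\delta\in[\eps,\delta_0]$. Complement the outputs for $1-y$, and add the two constant hypotheses. Let $A$ be a halfspace in the class with error at most $E$. By symmetry, assume $\mu(A)\le1/2$. If $\mu(A)\le CE$, the zero function has error $O(E)$. Otherwise $\mu(A)\ge q$, and one of the values of $\delta$ satisfies $E\le c_0\delta\mu(A)\le2E$. By Lemma~\ref{lm:cap}(iii), that run has error at most $E+C\delta\mu(A)=O(E)$.

\paragraph{ReLUs: Initialization}
Let $\ell_+$ be a ReLU in the class with error at most $E$. Put $A=\{\ell>0\}$, $p^*=\mu(A)$, $\nu=\mu|_A$ and $\sigma^2=\Var_\nu\ell$. We include the zero function as a candidate, so we may assume $p^*>0$. By Fact~\ref{f:lc}(a), $p^*\le2/3$, and the density of $\ell$ at zero is at least $cp^*$. By Lemma~\ref{lm:cap}(i), this density is $\asymp p^*/\sigma$, and $\|\ell_+\|_\mu^2\asymp p^*\sigma^2$. In particular, $\sigma\le C$.

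We will choose small constants $r$ and $\gamma$ and a large constant $K$, in this order. If $p^*\sigma^2\le KE$, the zero function suffices. So assume $p^*\sigma^2>KE$. Then $p^*\ge q$ and $\sqrt\eps\le\sigma\le C$.

Let $\eta_0$ be given by Proposition~\ref{pr:warm} for $\gamma$. Run Algorithm~\ref{alg:warm} on the labels $\one\{y>\lambda\}$ for each power of two $\lambda\in[\eta_0\sqrt\eps/8,C]$, and follow each run by the descent below. One of these values lies in $[\eta_0\sigma/8,\eta_0\sigma/4]$. For this value and large $K$,
\[
\Pr[\one\{y>\lambda\}\ne\one_A]\le\mu(0<\ell\le2\lambda)+E/\lambda^2\le\frac{\eta_0p^*}{2}+\frac{64p^*}{\eta_0^2K}\le\eta_0p^* .
\]
We obtain a $\gamma$-close halfspace $A'$. Let $\pi=\mu|_{A'}$ and $\Xi^2=2E/p^*$, so that $\eps\le\Xi^2\le2\sigma^2/K$. By Lemmas~\ref{lm:overlap} and~\ref{lm:cap},
\[
\pi(\ell<0)\le C\gamma,\qquad\|\ell\|_\pi\asymp\sigma,\qquad\|y-\ell_+\|_\pi\le\Xi .
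\]

\paragraph{ReLUs: Descent}
From unlabeled samples, choose a basis $\tilde x$ of the affine functions with $\|\E_\pi\tilde x\tilde x^\top-I\|\le\gamma$. The set $G=\{|\tilde x|^2\le d/\gamma\}$ has $\pi(G^c)\le2\gamma$. Write $\ell=a^*\cdot\tilde x$. Start from $a^{(0)}=0$, and put $\ell_i=a^{(i)}\cdot\tilde x$ and $\Delta_i=|a^{(i)}-a^*|$. In round $i$, estimate
\[
g_i=\E_\pi\big[\one_G\,(y-(\ell_i)_+)\,\tilde x\big].
\]
The integrand has second moment at most $C(d/\gamma)(\Xi+\Delta_i)^2$. By Fact~\ref{f:mom}, $O(d\log(1/\eps))$ queries give an estimate $\hat g_i$ with error at most $\gamma(\Xi+\Delta_i)$, except with probability $\eps$. Let $a^{(i+1)}$ be the Euclidean projection of $a^{(i)}+\hat g_i$ onto the convex set of coefficient vectors that represent some $W\cdot x-b$ with $|W|\le1$ and $b\ge0$.

Let $F_i=G^c\cup\{\ell<0\}\cup\{\ell_i<0\}$. Pointwise,
\[
\one_G\,(y-(\ell_i)_+)=(\ell-\ell_i)+\one_G\,(y-\ell_+)+\omega_i,\qquad|\omega_i|\le|\ell_i-\ell|\,\one_{F_i}.
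\]
H\"older's inequality and Fact~\ref{f:lc}(b) give $\|\omega_i\|_\pi\le C\pi(F_i)^{1/4}\Delta_i$. Hence
\[
\Delta_{i+1}\le C\big(\gamma+\pi(F_i)^{1/4}\big)\Delta_i+2\Xi .
\]
If $\Delta_i\le r\sigma$, then by Fact~\ref{f:lc}(b) and Markov's inequality,
\[
\pi(F_i)\le C\gamma+\pi(|\ell|\le\sqrt r\sigma)+\pi(|\ell_i-\ell|>\sqrt r\sigma)\le C(\gamma+\sqrt r).
\]
For small $r$ and $\gamma\le r$, this gives $\Delta_{i+1}\le\Delta_i/2+2\Xi$.

In the first round $\{\ell_0<0\}$ is empty, so $\Delta_1\le C\gamma^{1/4}\sigma+2\Xi$. Choose $\gamma$ and $K$ so that both this quantity and $4\Xi$ are at most $r\sigma$. By induction, $\Delta_i\le r\sigma$ and $\Delta_i\le2^{1-i}\sigma+4\Xi$ for all $i\ge1$.

After $O(\log(1/\eps))$ rounds, Lemma~\ref{lm:overlap} gives $\|\ell_i-\ell\|_\nu\le C\Xi$, which is at most $c\sigma$ for large $K$. By Lemma~\ref{lm:cap}(iii),
\[
\|(\ell_i)_+-\ell_+\|_\mu^2\le Cp^*\Xi^2=O(E).
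\]
All candidates have $L^4(\mu)$ norm $O(1)$, so Lemma~\ref{lm:select} applies. In both parts the failure probabilities sum to less than $0.1$. \qed

\section{Omitted Proofs from Section~\ref{sec:sim}}

\subsection{Proof of Lemma~\ref{lm:step}}
Let $U(x)$ be the distribution function of $w\cdot x$ evaluated at $w\cdot x$, so $U$ is uniform on $(0,1)$. The chosen near-optimal SIM equals $Q^*(U)$ almost surely, for a nondecreasing $Q^*$. Let $Q$ be the quantile function of a random label. The monotone coupling minimizes quadratic cost on the line, so $\int_0^1(Q-Q^*)^2\le\opt+\eps$. Hence $\err(Q(U))\le4(\opt+\eps)$.

Draw $nk-1$ random labels, with $k=C\log n$. For $i<n$ let $f_i$ be the $(ik)$th smallest, and put $f_0=0$ and $f_n=1$. We may represent the labels as the values of $Q$ at independent uniform variables. Then $f_i=Q(s_i)$ for $0<i<n$, where $s_i$ is the $(ik)$th uniform order statistic. Put $s_0=0$ and $s_n=1$.

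Each gap $s_i-s_{i-1}$ is distributed as $s_1$. By a Chernoff bound, all gaps lie in $[0.9/n,1.1/n]$ with probability $0.99$. Take the slabs $\{s_{i-1}<U\le s_i\}$. Then
\[
\|f-Q(U)\|_\mu^2\le\frac{1.1}n\sum_i(f_i-f_{i-1})^2\le1.1\eps ,
\]
and the triangle inequality gives the claim. \qed

\subsection{Proof of Lemma~\ref{lm:cost}}
Constants here may depend on $K$ and $r_0$. Put $\rho_j=2^{-r_j}$. For $i$ in group $j$, let $A_i'$ be a halfspace with normal $v$ that is $K\rho_j$-close to $A_i$ if $r_j\ge r_0$. Otherwise let $A_i'=\emptyset$. Replace each $A_i$ by $A_i'$ in $f^+$, and do the same in $f^-$ with normal $-v$. This turns $f$ into a nondecreasing function of $v\cdot x$ with values in $[0,1]$. By symmetry, it suffices to bound $\|\sum_ih_i\one_{A_i\triangle A_i'}\|_\mu^2$ for $f^+$.

Let $\iota(x)$ be the position, counted from the top, of the slab containing $x$. We claim that for $i$ in group $j$ and $0\le k\le2^j$,
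\begin{equation}\label{eq:tail}
\mu\big((A_i\triangle A_i')\cap\{|\iota-i|\ge k\}\big)\le Cm_j\rho_j\exp\big(-ck/(\rho_j2^j)\big).
\end{equation}
If $r_j<r_0$, then $\rho_j\asymp1$, and this says only that $\mu(A_i)\le Cm_j$. Otherwise, note that at least $k-1$ whole slabs lie between such a point and the boundary of $A_i$. By Lemma~\ref{lm:cap}(i), the normalized function defining $A_i$ has absolute value at least $c(k-1)/2^j$ at that point. Now \eqref{eq:tail} follows from Lemma~\ref{lm:cap}(iii) and $\rho_j2^j\ge1$.

Split $A_i\triangle A_i'$ into a near part $N_i$, where $|\iota-i|\le2^{j-1}$, and the remaining far part $F_i$.

\paragraph{Near Parts}
Let $i,i'$ be in group $j$, in blocks that are $s$ positions apart at resolution $r_j$. Then $|i-i'|\ge(s-1)\rho_j2^j$. At every point, $|\iota-i|$ or $|\iota-i'|$ is at least $|i-i'|/2$. So \eqref{eq:tail} gives $\mu(N_i\cap N_{i'})\le Cm_j\rho_j\exp(-cs)$. Summing over pairs of blocks and using $2H_BH_{B'}\le H_B^2+H_{B'}^2$, we get
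\[
\Big\|\sum_{i\in\text{group }j}h_i\one_{N_i}\Big\|_\mu^2\le Cm_j\rho_j\sum_BH_B^2=CV_j(r_j).
\]
This function is supported on $\{2^{j-1}\le\iota<2^{j+2}\}$, and each point lies in at most three such sets. The near parts therefore contribute at most $C\sum_jV_j(r_j)$.

\paragraph{Far Parts}
By \eqref{eq:tail}, $\mu(F_i)\le Cm_j\exp(-c/\rho_j)\le Cm_j\rho_j^4$. For $i$ in group $j$ and $i'$ in group $j'\le j$,
\[
\mu(F_i\cap F_{i'})\le\mu(F_i)^{1/4}\mu(F_{i'})^{3/4}\le C\rho_j\rho_{j'}\sqrt{m_jm_{j'}}\;2^{-(j-j')/4}.
\]
Cauchy--Schwarz over the $1/\rho_j$ blocks gives $m_j\rho_j^2\big(\sum_{i\in\text{group }j}h_i\big)^2\le V_j(r_j)$. Therefore
\[
\Big\|\sum_ih_i\one_{F_i}\Big\|_\mu^2\le C\sum_{j,j'}2^{-|j-j'|/4}\sqrt{V_j(r_j)V_{j'}(r_{j'})}\le C\sum_jV_j(r_j).
\]
Adding the near and far parts proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lm:level}}
Let $i'$ be the last index of $B$. The set $A_{i'}\setminus A_i$ has mass at most $1.1m_j2^{-r}$. Let $Z_B$ be the event that $x$ is outside this set and $\one\{y>\lambda\}\ne\one_{A_i}(x)$.

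On $A_i$ we have $f\ge\max Y_B$, and outside $A_{i'}$ we have $f\le\min Y_B$. So on $Z_B$, the interval between $f$ and $y$ covers at least half of $Y_B$. The intervals $Y_B$ have disjoint interiors, and hence $\sum_BH_B\one_{Z_B}\le2\Lambda_j$. Squaring and taking expectations gives
\[
\sum_BH_B^2\Pr[Z_B]\le4E_j\le4m_j2^{-r}\sum_BH_B^2 .
\]
Thus $\E_B\Pr[Z_B]\le4m_j2^{-r}$, and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lm:fit}}
On half of the sample, run isotonic least squares with range $[0,1]$ for each direction. Let $h=g(v\cdot x)$ be the fixed member of $\mathcal M$ with error $E$, and let $\hat h$ be the fit for $v$. With probability $0.99$ the empirical error of $h$ is at most $100E$. Then the empirical mean of $(\hat h-h)^2$ is at most $400E$.

Cut $\R^d$ into $n$ slabs of equal mass along $v$. With probability $0.99$, each receives at least a $1/(2n)$ fraction of the sample. By monotonicity, the oscillations of $\hat h-h$ on the slabs sum to at most $2$. Comparing each point with the sample points in its slab gives
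\[
\|\hat h-h\|_\mu^2\le4\cdot400E+8/n .
\]

Return the fit with the least error on the other half of the sample. The losses lie in $[0,1]$. By a multiplicative Chernoff bound, with probability $0.99$ all $m$ empirical errors are accurate up to a factor of two and an additive $\eps$. \qed

\subsection{Proof of Theorem~\ref{th:sim}}
Condition on the conclusion of Lemma~\ref{lm:step}. Groups whose jumps are all zero are skipped; every admissible profile has $r_j=0$ for them.

\paragraph{Successful Runs}
Call the run $(j,r)$ of Algorithm~\ref{alg:sim} \emph{successful} if $\hat A$ is $\delta$-close to the halfspace $A_i$ of Lemma~\ref{lm:level} and the covariance estimate is accurate. Pairs with $r<r_0$ count as successful. Suppose $V_j(r)>E_j$. By Lemma~\ref{lm:level} and Markov's inequality, with probability $0.99$ the noise mass is at most $600m_j2^{-r}\le c_0\delta\mu(A_i)$. By Theorem~\ref{th:one}, the run is then successful with overall probability at least $7/8$.

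In a successful run with $r\ge r_0$, the measure $\mu|_{\hat A}$ has constant overlap with $\mu|_{A_{i'}}$ for every $i'$ in group $j$. By Lemma~\ref{lm:overlap} and \eqref{eq:D}, the corresponding distances between directions agree with $\hat D$ up to constants. So for a large constant $C_1$,
\[
\hat D(w,\hat v)\le C_12^{-r}/2 .
\]
Moreover, for a constant $K$, every $v\in\mathcal K_{j,r}$ has $D_{\mu|_{A_{i'}}}(v,w)\le K2^{-r}$ for all $i'$ in the group. We choose $r_0$ last. It is large enough for the overlap claim, for Lemma~\ref{lm:cost}, for $\delta\le\delta_0$, and for $C_12^{-r_0}\le1$. The last condition makes the cones convex.

\paragraph{A Good Profile Exists}
Let $E$ be a power of two with $\err(f)+\eps\le E\le2(\err(f)+\eps)$. Let $r_j^*$ be the largest $r\le j$ with $V_j(r)\ge E_j+E/J$, or zero if there is none. By \eqref{eq:V},
\[
V_j(r_j^*)\le4(E_j+E/J)+V_j(j),\qquad\text{so}\qquad\sum_jV_j(r_j^*)\le13E .
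\]
Let $r_j$ be the largest successful $r\le r_j^*$. The runs are independent, so $\Pr[r_j\le r_j^*-k]\le8^{-k}$. By \eqref{eq:V},
\[
\E V_j(r_j)\le V_j(r_j^*)\sum_{k\ge0}4^k8^{-k}=2V_j(r_j^*).
\]
So with probability $0.99$ the profile $(r_j)$ satisfies \eqref{eq:adm}.

The intersection of its cones contains a ball about $w$ of inverse polynomial relative radius. This follows from the factor-two slack above, together with $cm_j^2I\preceq\Sigma_{\mu|_{\hat A}}\preceq CI/m_j$. The ellipsoid method therefore finds a nonzero point $v$ in the intersection in polynomial time. By Lemma~\ref{lm:cost}, some member of $\mathcal M$ with direction $v$ has error $O(E)=O(\opt+\eps)$. Lemma~\ref{lm:fit} now gives the claimed error, with total failure probability at most $0.05$.

\paragraph{Time and Queries}
Fix $E$. Encode an admissible profile by integers $k_j$, with $k_j=0$ if $r_j=0$ and $k_j=\lfloor JV_j(r_j)/E\rfloor\ge1$ otherwise. Since $V_j$ at least doubles when $r$ decreases by one, $k_j$ determines $r_j$. The $2J$ integers sum to at most $2600J$. So there are $2^{O(J)}=\poly(1/\eps)$ admissible profiles, and they can be listed in that time.

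The $O(J^2)$ calls to Theorem~\ref{th:one} use $d\,\polylog(d/\eps)$ queries. Their positive examples cost $C\sum_j(j+1)/m_j=O(n)$ queries. Lemmas~\ref{lm:step} and~\ref{lm:fit} use $O(n\log n)$ queries. \qed

\section{Omitted Proofs from Section~\ref{sec:lb}}\label{app:lb}

\subsection{Proof of Theorem~\ref{th:lb}}
Let $L=\log(1/p)$ and $s=c/L$, and let $S=\{x:\big||x|/\sqrt d-1\big|\le s\}$. By Fact~\ref{f:shell}, $\mu(S^c)\le p^2$. Draw $w\sim N(0,I/d)$, and choose $b_w$ so that $A_w=\{w\cdot x>b_w\}$ has mass $p$. Use the labels $y=\one_{A_w\cap S}$.

Let $b$ satisfy $\Pr[N(0,1)>b]=4p$, so that $L\le b^2\le2L$. Since $sb^2$ is small,
\begin{equation}\label{eq:hit}
\Pr_w[w\cdot x>b]=(1\pm0.001)\,4p\qquad\text{for every }x\in S .
\end{equation}

\paragraph{The Threshold Is Usually Large}
Let $Z=\mu(S\cap\{w\cdot x>b\})$. By \eqref{eq:hit}, $\E Z\ge0.998\cdot4p$. For fixed $x\in S$ and $x'\sim\mu$, Fact~\ref{f:lc}(b) gives $\Pr[|x\cdot x'|>sd/2]\le p^3$. For all other pairs in $S$, the variables $w\cdot x$ and $w\cdot x'$ have correlation at most $s$ in absolute value. By Fact~\ref{f:shell},
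\[
\E Z^2\le(4.004p)^{2/(1+s)}+p^3\le1.004\cdot16p^2 .
\]
Chebyshev's inequality gives $\Pr[Z\le p]\le0.02$. So $b_w>b$ with probability at least $0.98$.

\paragraph{A Fixed Hypothesis Is Rarely Accurate}
Fix $h$, and let $T=S\cap\{h>1/2\}$. If $\err(h)\le p/20$, then $\mu(T\triangle A_w)\le p/4$. This requires $\mu(T)\ge3p/4$ and $\mu(A_w\mid T)\ge1/2$.

When $\mu(T)\ge3p/4$, the matrix $M=\E_{\mu|_T}xx^\top$ has trace at most $2d$. By Fact~\ref{f:lc}(b), its norm is at most $CL^2$. If $h$ is accurate and $b_w>b$, then $|M^{1/2}w|\ge b/\sqrt2$. On the other hand, $\E|M^{1/2}w|\le\sqrt2$. Gaussian concentration gives
\[
\Pr_w[\err(h)\le p/20\text{ and }b_w>b]\le\exp(-cb^2d/L^2)\le\exp(-cd/L).
\]

\paragraph{Conclusion}
Fix the learner's randomness, and suppose that it makes $m$ queries. It has at most $2^m$ possible outputs, so it succeeds with probability at most $0.02+2^m\exp(-cd/L)$. This gives $m=\Omega(d/L)$.

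Next consider the $m$ points that it queries when all answers are zero. By \eqref{eq:hit}, the probability that $b_w>b$ and one of these points has label one is at most $5pm$. If none has label one, the output is a fixed hypothesis. The learner therefore succeeds with probability at most $0.02+5pm+\exp(-cd/L)$, which gives $m=\Omega(1/p)$. \qed

\end{document}
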